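\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Convergence of Modified Policy Iteration\\
in Risk Sensitive Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modified policy iteration (MPI) alternates a greedy choice of policy with a
finite number of evaluation steps. Murthy, Moharrami and Srikant proved that it
converges geometrically in finite, irreducible Markov decision processes with
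exponential cost. We give a one-page proof of their theorem which uses only the
existence of Perron eigenvectors. The earlier proof needs a lower bound on the
iterates in order to obtain a contraction. We avoid that step by testing the
Bellman residual against the left Perron eigenvector of an optimal policy. The
resulting contraction factor is explicit and depends only on the model. The
numbers of evaluation steps may be unbounded, any normalization may be used, and
the error contracts every $|\S|-1$ iterations, which is best possible.
\end{abstract}

\section{Introduction}

We study Markov decision processes (MDPs) with finitely many states and actions,
in which a policy is judged by the growth rate of the expected exponential of its
accumulated cost. This risk sensitive criterion goes back to \citet{HM72}. Each
policy determines a nonnegative matrix, and the task is to find the policy whose
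matrix has the least Perron eigenvalue.

Value iteration approaches this task by multiplying the current vector once by
the matrix of a greedy policy. Policy iteration computes the Perron eigenvector
of that matrix. Modified policy iteration (MPI) lies between the two, and
multiplies by the matrix $m_n$ times at iteration $n$. The main theorem of
\citet{MMS25} states that a natural upper bound on the cost of the current policy
converges geometrically to the optimal cost. The purpose of this paper is to give
a simpler proof of that theorem.

\subsubsection*{Main Contributions:}
\begin{itemize}
\item We derive the theorem from two short lemmas on nonnegative matrices,
neither of which refers to the algorithm. The contraction is proved without any
bound on the iterates and without a limiting argument.
\item The same proof gives explicit constants that are independent of the initial
vector, the normalization and the sequence $(m_n)$. In particular, it does not
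need $(m_n)$ to be bounded.
\item We show that $|\S|-1$ iterations always produce a contraction, and that
fewer may not.
\end{itemize}

\subsubsection*{Paper Outline:}
\begin{itemize}
\item Section~\ref{sec:prior} reviews earlier work and identifies the ideas we
borrow.
\item Section~\ref{sec:prelim} sets out the model and the algorithm.
\item Section~\ref{sec:results} states the theorem and compares the two proofs.
\item Section~\ref{sec:proofs} contains the complete proof.
\item Section~\ref{sec:example} gives an example, and
Section~\ref{sec:conclusion} concludes.
\end{itemize}

\section{Prior Work}\label{sec:prior}

\subsection{Risk Sensitive MDPs}

\citet{HM72} introduced policy iteration for the exponential cost. For value
iteration, \citet{BHP99} proved a contraction in the span seminorm, and
\citet{CM03} proved convergence under weaker hypotheses by means of the
aperiodicity transformation recalled below. \citet{BM02} treated both algorithms
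on countable state spaces. More recently, \citet{APS26} proved geometric
convergence of Jacobi-like and Gauss--Seidel-like versions of relative value
iteration, using local contraction estimates. These results do not cover partial
policy evaluation.

\subsection{Modified Policy Iteration}

In risk neutral MDPs, MPI was analyzed by \citet{PS78} for the discounted
criterion and by \citet{vdW80,vdW81} for the average criterion.
\citet{MMS23,MMS25} carried van der Wal's method over to the exponential cost.
Theirs is the closest work to ours, and the only earlier proof of the theorem
that we know. Our comparisons, and the numbers by which we cite their results,
refer to the arXiv version of \citet{MMS25}.

Several of our ingredients are borrowed. The commutation inequality
\eqref{eq:commute} is used by \citet{MMS25}, and its additive form belongs to the
risk neutral theory. Testing a vector inequality against a left Perron
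eigenvector is the usual proof of the subinvariance theorem
\citep[Chapter~1]{Sen81}; its additive counterpart yields the classical bounds on
the optimal average cost \citep{Odo69}. The growing set in
Lemma~\ref{lem:spread} comes from the textbook proof that an irreducible matrix
with positive diagonal is primitive, and its use for a sequence of policies is
also familiar from the average cost theory. Obtaining a contraction from the
comparability of the entries of a positive matrix is classical; see, for example,
\citet{Bir57}. Our contribution is to combine these tools through the residual
estimate \eqref{eq:residual}, which makes a bound on the iterates unnecessary for
the contraction. Apart from the Perron--Frobenius theorem, everything we use is
proved below.

\section{Preliminaries}\label{sec:prelim}

Inequalities between vectors are coordinatewise, and $x>0$ means that every
coordinate is positive. We write $\one$ for the all-ones vector and
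$\|x\|=\max_i|x(i)|$. We use the Perron--Frobenius theorem in the following form
\citep[Chapter~1]{Sen81}: \emph{the spectral radius of an irreducible nonnegative
matrix is an eigenvalue, and it has a positive left eigenvector and a positive
right eigenvector.}

\subsection{Risk-Sensitive Markov Decision Process}

Let $\S$ be the set of states and $\A$ the set of actions. Taking action $a$ in
state $i$ costs $c(i,a)\in\mathbb{R}$ and leads to state $j$ with probability
$\P(j|i,a)$. Let $\Pi$ be the set of policies $f\colon\S\to\A$, and fix a risk
factor $\alpha>0$. The risk sensitive average cost of $f$, and its optimal value,
are
\[
\Lambda_f=\lim_{t\to\infty}\frac1t\ln\mathbb{E}\Big[\exp\Big(\alpha
\sum_{\tau=0}^{t-1}c(s_\tau,f(s_\tau))\Big)\,\Big|\,s_0=i\Big],
\qquad \Lambda^*=\min_{f\in\Pi}\Lambda_f,
\]
where $(s_\tau)$ is the Markov chain induced by $f$.

\subsection{Assumptions}

We keep the hypotheses of \citet{MMS25}.

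\begin{assumption}\label{ass}
The sets $\S$ and $\A$ are finite, and every $f\in\Pi$ induces an irreducible
Markov chain.
\end{assumption}

Put $L_f(i,j)=e^{\alpha c(i,f(i))}\P(j|i,f(i))$. The expectation above equals
$(L_f^t\one)(i)$. Since $\one$ lies between two positive multiples of the right
Perron eigenvector of $L_f$, the limit exists and $e^{\Lambda_f}$ is the spectral
radius of $L_f$.

As in \citet{MMS25}, the algorithm is run after the aperiodicity transformation
with a fixed parameter $\kappa\in(0,1)$. In matrix form, this replaces $L_f$ by
\[
M_f=(1-\kappa)L_f+\kappa I .
\]
In their notation, $M_f(i,j)=e^{\alpha d_f(i)}\mathbb{Q}_f(j|i)$. Each $M_f$ is
nonnegative and irreducible and has a positive diagonal. We denote its spectral
radius, and the least such radius, by
\[
\lambda_f=e^{\tilde\Lambda_f}=(1-\kappa)e^{\Lambda_f}+\kappa,
\qquad
\lambda^*=e^{\tilde\Lambda^*}=\min_{f\in\Pi}\lambda_f .
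\]
Thus $f$ is optimal for the original MDP exactly when $\lambda_f=\lambda^*$. Let
$w_f>0$ satisfy $w_f^\top M_f=\lambda_fw_f^\top$ and $w_f^\top\one=1$.

The optimal multiplicative Bellman operator is
$(\T x)(i)=\min_{f\in\Pi}(M_fx)(i)$. A policy $f$ is \emph{greedy} for $x$ if
$M_fx=\T x$. Such a policy exists because row $i$ of $M_f$ depends only on
$f(i)$.

\subsection{Algorithm}

Algorithm~\ref{alg} allows any positive normalizing constants $\sigma_n$. The
algorithm of \citet{MMS25} is the case in which the coordinates of each $x_n$ sum
to one; their iterate $e^{V_n'}$ is then our $x_n$.

\begin{algorithm}[ht]
\caption{Risk Sensitive Modified Policy Iteration}\label{alg}
\begin{algorithmic}[1]
\Require a vector $x_0>0$ and integers $m_0,m_1,\ldots\ge1$
\For{$n=0,1,\ldots$}
\State choose any $f_{n+1}$ that is greedy for $x_n$
\State $x_{n+1}\gets\sigma_nM_{f_{n+1}}^{m_n}x_n$, with any $\sigma_n>0$
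\EndFor
\end{algorithmic}
\end{algorithm}

\section{Results}\label{sec:results}

For $x>0$, define the extreme Bellman ratios and the \emph{residual} by
\[
u(x)=\max_{i\in\S}\frac{(\T x)(i)}{x(i)},\qquad
\ell(x)=\min_{i\in\S}\frac{(\T x)(i)}{x(i)},\qquad
r(x)=u(x)\,x-\T x\ \ge\ 0 .
\]
Let $u_n$, $\ell_n$ and $r_n$ be their values at $x_n$. If $|\S|=1$, then
$u_n=\ell_n=\lambda_{f_{n+1}}=\lambda^*$ for all $n$ and there is nothing to
prove, so we take $|\S|\ge2$.

Let $\delta$ be the smallest positive entry and $\Delta$ the largest row sum
among the matrices $M_f$. Fix an optimal policy $f^*$, and put
\[
k=|\S|-1,\qquad \theta=(\delta/\Delta)^k,\qquad
\mu=\min_{i\in\S}w_{f^*}(i),\qquad \gamma=\theta\mu .
\]
Since $0<\theta\le1$ and $0<\mu\le\frac12$, we have $0<\gamma<1$. The following
is Theorem~2 of \citet{MMS25}, with explicit values for its two constants.

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, every run of Algorithm~\ref{alg} satisfies
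\begin{equation}\label{eq:main}
0\le u_n-\lambda^*\le(1-\gamma)\,(u_{n-k}-\lambda^*)
\qquad\text{for all }n\ge k .
\end{equation}
Moreover, $\lambda_{f_n}$, $u_n$ and $\ell_n$ all converge to $\lambda^*$.
\end{theorem}

\subsection{Key Ideas and Proof Outline}

The proof of \citet{MMS25} works with the ratios $(\T x_n)(i)/x_n(i)$. It bounds
the ratios at a later time by averages of the present ones, and gains from the
weight that these averages give to the state with the smallest ratio. That weight
is small when the corresponding coordinate of $x_n$ is small. The proof therefore
needs a uniform lower bound on the normalized iterates. This is their Lemma~4,
which follows the normalizing constants through the whole run and assumes
$\sup_nm_n<\infty$.

We work with the residual instead, and ask only that its \emph{norm} be large
compared with the norm of $x_n$. Small coordinates of $x_n$ then do no harm.

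\medskip\noindent\textbf{Step 1: The residual is large in some state.}
One inner product with $w_f$ shows that
$\|r(x)\|/\|x\|\ge\mu\,(u(x)-\lambda^*)$ for every $x>0$. It also shows that
$u(x)$ bounds the cost of a greedy policy, for which the earlier proof passes to
the limit in a power iteration.

\medskip\noindent\textbf{Step 2: A product of $k$ matrices spreads it to every
state.}
Each matrix carries a large coordinate to at least one new state. The earlier
proof obtains positivity from a pigeonhole argument on products of
$(|\S|-1)|\A|^{|\S|}+1$ matrices. We state our estimate in a form that is
preserved by further multiplication, so the size of $m_n$ plays no role.

\medskip\noindent\textbf{Step 3: Convergence of modified policy iteration.}
The algorithm carries the residual forward with the same matrices as the iterate.
After $k$ iterations, every ratio therefore lies below $u_n$ by at least
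$\gamma\,(u_n-\lambda^*)$.

\section{Proofs}\label{sec:proofs}

\subsection{Step 1: The residual is large in some state}

\begin{lemma}\label{lem:residual}
Let $x>0$, and let $g$ be greedy for $x$. Then $\lambda^*\le\lambda_g\le u(x)$,
and
\begin{equation}\label{eq:residual}
\frac{\|r(x)\|}{\|x\|}\ \ge\ \mu\,\big(u(x)-\lambda^*\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $u=u(x)$ and $r=r(x)$. For each policy $f$ we have $r\ge ux-M_fx$, so
\[
w_f^\top r\ \ge\ (u-\lambda_f)\,w_f^\top x,
\qquad\text{with equality for }f=g .
\]
Since $r\ge0$, the case $f=g$ gives $u\ge\lambda_g\ge\lambda^*$. The case $f=f^*$
then gives \eqref{eq:residual}, because $w_{f^*}^\top r\le\|r\|$ and
$w_{f^*}^\top x\ge\mu\|x\|$.
\end{proof}

If $\T v=\lambda v$ with $v>0$, then $u(v)=\lambda$ and $r(v)=0$, and the lemma
forces $\lambda=\lambda^*$. So our $\lambda^*$ is also the constant in the optimal
Bellman equation, which is how \citet{MMS25} specify it in their theorem.

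\subsection{Step 2: A product of $k$ matrices spreads it to every state}

\begin{lemma}\label{lem:spread}
Let $H$ be a product of matrices from $\{M_f:f\in\Pi\}$, with repetitions
allowed, and let $y\ge0$ and $x>0$. If $H$ has exactly $k$ factors, then
\begin{equation}\label{eq:spread}
Hy\ \ge\ \delta^k\|y\|\,\one .
\end{equation}
If $H$ has at least $k$ factors, then
\begin{equation}\label{eq:compare}
Hy\ \ge\ \theta\,\frac{\|y\|}{\|x\|}\,Hx .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that there are exactly $k$ factors, and apply them to $y$ one at a
time. Let $S_t$ be the set of states at which the vector obtained after $t$
factors is at least $\delta^t\|y\|$. The set $S_0$ is nonempty. If $M$ is the next
factor, then $i\in S_{t+1}$ whenever $M(i,j)>0$ for some $j\in S_t$. This holds
for every $i\in S_t$, since $M$ has a positive diagonal. Unless $S_t=\S$, it also
holds for some $i\notin S_t$, since $M$ is irreducible. Hence $S_k=\S$, which is
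\eqref{eq:spread}.

The bound on the row sums gives $Hx\le\Delta^k\|x\|\one$, and
\eqref{eq:compare} follows for $k$ factors. Multiplying both sides of
\eqref{eq:compare} on the left by a nonnegative matrix preserves it, so it holds
for longer products as well.
\end{proof}

\subsection{Step 3: Convergence of modified policy iteration}

\begin{proof}[Proof of Theorem~\ref{thm}]
Multiplying $x_n$ by a positive number changes neither $u_n$, nor $\ell_n$, nor
the set of greedy policies. We may therefore take every $\sigma_n$ to be $1$.
Then $x_{n+1}=B_nx_n$, where $B_n=M_{f_{n+1}}^{m_n}$. Since $M_{f_{n+1}}$ commutes
with $B_n$ and $f_{n+1}$ is greedy for $x_n$,
\begin{equation}\label{eq:commute}
\T x_{n+1}\ \le\ M_{f_{n+1}}B_nx_n\ =\ B_n\T x_n .
\end{equation}
Fix $n\ge0$ and let $H=B_{n+k-1}\cdots B_n$, a product of at least $k$ of the
matrices $M_f$. Then $x_{n+k}=Hx_n$. Using \eqref{eq:commute} $k$ times, and then
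\eqref{eq:compare} with $y=r_n$ and $x=x_n$, we get
\[
\T x_{n+k}\ \le\ H\T x_n\ =\ u_nHx_n-Hr_n
\ \le\ \Big(u_n-\theta\,\frac{\|r_n\|}{\|x_n\|}\Big)\,x_{n+k}.
\]
Together with Lemma~\ref{lem:residual}, this gives
\begin{equation}\label{eq:drop}
\lambda^*\ \le\ u_{n+k}\ \le\ u_n-\theta\,\frac{\|r_n\|}{\|x_n\|}
\ \le\ u_n-\gamma\,(u_n-\lambda^*),
\end{equation}
which is \eqref{eq:main}. Applying \eqref{eq:main} along each residue class
modulo $k$ shows that $u_n\to\lambda^*$. Since
$\lambda^*\le\lambda_{f_{n+1}}\le u_n$ by Lemma~\ref{lem:residual}, we also have
$\lambda_{f_n}\to\lambda^*$.

It remains to treat $\ell_n$. From $M_{f_{n+1}}x_n\le u_nx_n$ and
\eqref{eq:spread} we get $u_n^kx_n\ge M_{f_{n+1}}^kx_n\ge\delta^k\|x_n\|\one$.
Hence, by \eqref{eq:drop},
\[
0\le u_n-\ell_n=\max_{i\in\S}\frac{r_n(i)}{x_n(i)}
\le\Big(\frac{u_n}{\delta}\Big)^k\frac{\|r_n\|}{\|x_n\|}
\le\Big(\frac{u_n}{\delta}\Big)^k\,\frac{u_n-\lambda^*}{\theta}
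\longrightarrow0 . \qedhere
\]
\end{proof}

The theorem also yields a rate that can be read directly from the data of the
MDP.

\begin{corollary}
The sequence $(u_n)$ is nonincreasing, and for all $n\ge0$,
\[
0\le\lambda_{f_{n+1}}-\lambda^*\le u_n-\lambda^*
\le\big(1-(\delta/\Delta)^{2k}\big)^{\lfloor n/k\rfloor}(u_0-\lambda^*).
\]
In particular, $f_n$ is optimal for all sufficiently large $n$.
\end{corollary}

\begin{proof}
By \eqref{eq:commute}, $\T x_{n+1}\le u_nB_nx_n=u_nx_{n+1}$, so $u_{n+1}\le u_n$.
Next, $\lambda^*=w_{f^*}^\top M_{f^*}\one\le\Delta$. For the $j$th unit vector
$e_j$, inequality \eqref{eq:spread} gives
$(\lambda^*)^kw_{f^*}(j)=w_{f^*}^\top M_{f^*}^ke_j\ge\delta^k$. Thus
$\mu\ge\theta$ and $\gamma\ge\theta^2$. The displayed bound now follows from
Lemma~\ref{lem:residual} and \eqref{eq:main}. The last claim holds because $\Pi$
is finite.
\end{proof}

\section{An Example}\label{sec:example}

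We show that $k=|\S|-1$ cannot be reduced in Theorem~\ref{thm}, even at the price
of a smaller $\gamma$.

\subsection{Setup}

Let $\S=\{1,\ldots,N\}$ with $N\ge3$. There is one action, all costs are zero, and
the chain moves around the cycle $1\to2\to\cdots\to N\to1$. The single matrix $M$
is stochastic, so $\lambda^*=1$. Run Algorithm~\ref{alg} from $x_0(i)=2^i$ with
$m_n=\sigma_n=1$. As noted above, another normalization would give the same $u_n$.

\subsection{Results}

For $i<N$ we have $x_{n+1}(i)=\kappa x_n(i)+(1-\kappa)x_n(i+1)$. By induction,
$x_n(i)=(2-\kappa)^n2^i$ whenever $i\le N-n$. At time $0$, the Bellman ratio is
$2-\kappa$ in the states $i<N$ and is less than $1$ in state $N$, so
$u_0=2-\kappa$. For $1\le n\le N-2$,
\[
u_n\ \ge\ \frac{x_{n+1}(1)}{x_n(1)}\ =\ 2-\kappa\ =\ u_0\ >\ \lambda^* .
\]
The error thus does not decrease during the first $N-2$ iterations, and
\eqref{eq:main} fails at $n=k$ for every $k\le N-2$ and every $\gamma>0$.

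\section{Conclusion}\label{sec:conclusion}

Geometric convergence of risk sensitive MPI follows from three facts. The
residual is large in some state, any $|\S|-1$ policy matrices spread it to all
states, and a matrix commutes with its own powers. The rate we obtain is a worst
case bound, and it is the same for every sequence $(m_n)$. It therefore does not
explain the speedup from larger $m_n$ seen in the simulations of \citet{MMS25}. A
bound that captures this speedup would be of interest.

\end{document}
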